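# A SHORT PROOF OF THE GENERAL DOMINANCE PROPERTY FOR STABLE SOLUTIONS OF CH-POSYNOMIAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the general dominance property of Cong and He, which says that extended local refinement preserves lower and upper bounds on an exact solution of a general CH-posynomial program. If "exact solution" means global minimizer, the statement is false, and we give two-variable counterexamples. We prove it by one inequality for every *stable* solution, meaning one in which each variable is optimal for some constant coefficients within the given ranges. The proof allows arbitrary bounded nonnegative coefficients and discrete or continuous sizes, with ties resolved toward the weaker bound. Stability is also necessary, so the proof covers every solution for which the property holds. Finally, the same inequality gives the property for all global minimizers once an explicit slack is added to the operation.

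## 1. INTRODUCTION

Local refinement (*LR*) is a standard tool for sizing wires and transistors. It optimizes one size while the others are held fixed. Its justification is the *dominance property*: refining an upper or lower bound on the solution gives another such bound. In this paper, we look for the simplest proof of this property when resistances and capacitances vary with the sizes.

Cong and Leung [1] established the property for wire sizing with constant coefficients. For continuous sizes, Chu and Wong [2] proved that the resulting iteration converges linearly. Cong and He introduced CH-posynomial programs in [3], and in [4] they allowed the coefficients to be arbitrary bounded functions of the solution. Their main theorem [4, Theorem 2] asserts dominance for an *extended local refinement* (*ELR*), which replaces each coefficient by an end of its range. The proof is deferred to a report [5]; see also the journal version [6].

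That theorem needs a correction, however. It concerns an "exact solution" minimizing the objective. Consider

$$f(x,y)=\frac{4+5x}{x}\,y+\frac{x}{y},\qquad 1\le x,y\le 4 .$$

The unique minimizer is $(2,1)$, yet one ELR operation moves the lower bound $(1,1)$ to $(3,1)$. The operation sees the range of the coefficient $4+5x$, but the minimizer depends on its slope. Hence **the theorem cannot be proved as printed for global minimizers.**

In this paper, we prove it for the largest class of solutions possible. We call these solutions stable. They include the minimizers of constant-coefficient programs and all fixed points of LR. With ties resolved toward the weaker bound, ELR preserves dominance over a solution if and only if it is stable (Theorems 1 and 2). The proof of dominance uses no derivatives, convexity, formula for the refined size, or earlier dominance theorem. It treats all exponents and all size sets at once. For global minimizers, we keep the hypotheses of [4] and add a slack to the operation (Theorem 3).

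The underlying idea is classical. Comparing minimizers through a monotone difference of objectives is the method of Topkis [7], although we use none of his theorems. Iyer, Jegelka and Bilmes [8, Lemma 5.5] show similarly that greedy passes enclose all local minima of a submodular set function. Rasheed and Garg [9] enclose the fixed points of non-monotone maps by monotone envelopes. Our distinction between stable and optimal solutions parallels the one in performative prediction [10]. We have not found the counterexamples or Theorems 2 and 3 in earlier work. We were unable to consult [5] or [6], so we cannot compare our proof with theirs line by line.

Section 2 proves the dominance property and its converse. Section 3 treats global minimizers, and Section 4 concludes. Each proof follows its statement.

## 2. THEORY OF THE DOMINANCE PROPERTY

### 2.1. Review of general CH-posynomial programs

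Each size $x_i$, $1\le i\le n$, ranges over a nonempty compact set $S_i\subset(0,\infty)$, such as an interval or a finite set of widths. Its least and greatest elements are $l_i$ and $u_i$. A *solution* is a point of $S=S_1\times\cdots\times S_n$. We say that $\mathbf X$ *dominates* $\mathbf X'$, written $\mathbf X\ge\mathbf X'$, if $x_i\ge x_i'$ for all $i$.

For a vector $\mathbf c=(a_{pi},b_{qj})$ of nonnegative constants, put

$$f_{\mathbf c}(\mathbf X)=\sum_{p,q=0}^{m}\ \sum_{i\ne j}a_{pi}\,b_{qj}\,\frac{x_j^q}{x_i^p}.\tag{1}$$

The next two definitions restate Definitions 5 and 6 of [4].

**Definition 1 (General CH-posynomial)** *Let $C=[\mathbf c^{min},\mathbf c^{max}]$ be a box of nonnegative coefficient vectors, and let $\mathbf c(\cdot):S\to C$ be any function. Then $f(\mathbf X)=f_{\mathbf c(\mathbf X)}(\mathbf X)$ is a general CH-posynomial. It is simple if $\mathbf c(\cdot)$ is constant.*

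Fix an index $i$. The terms of Eqn. (1) that involve this index, evaluated at $x_i=t$, sum to

$$\varphi_{\mathbf c,\mathbf X}(t)=\sum_{p,q=0}^{m}\ \sum_{j\ne i}\Big[\big(a_{pi}b_{qj}x_j^{q}\big)\,t^{-p}+\big(a_{pj}b_{qi}x_j^{-p}\big)\,t^{q}\Big].\tag{2}$$

Minimizing $f_{\mathbf c}$ over $x_i$ alone is therefore the same as minimizing $\varphi_{\mathbf c,\mathbf X}$ over $S_i$.

Let $\mathbf c^+$ be the corner of $C$ at which $a_{pi},b_{qj}$ are largest and $a_{pj},b_{qi}$ are smallest, for all $p,q$ and all $j\ne i$. Let $\mathbf c^-$ be the opposite corner.

**Definition 2 (Extended Local Refinement)** *The upper ELR of $\mathbf X'$ with respect to $x_i$ replaces $x_i'$ by the largest minimizer of $\varphi_{\mathbf c^+,\mathbf X'}$ on $S_i$. The lower ELR replaces it by the smallest minimizer of $\varphi_{\mathbf c^-,\mathbf X'}$ on $S_i$.*

No rule for ties is given in [4], but one is needed even for constant coefficients. Both points of $\{1,2\}$ minimize $2/x+x$, so an arbitrary choice could move the upper bound $2$ below the minimizer $2$.

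### 2.2. Proof of the general dominance property

**Definition 3 (Stable Solution)** *A solution $\mathbf X^*$ is stable if, for each $i$, there is some $\mathbf c\in C$ such that $x_i^*$ minimizes $\varphi_{\mathbf c,\mathbf X^*}$ on $S_i$.*

Every minimizer of $f_{\mathbf c}$ with $\mathbf c\in C$ is stable. In particular, so is every global minimizer of a simple CH-posynomial. The LR operation of [4] freezes the coefficients at the current solution, so its fixed points are also stable, with $\mathbf c=\mathbf c(\mathbf X^*)$.

**Theorem 1 (General Dominance Property)** *Let $\mathbf X^*$ be a stable solution for a general CH-posynomial, and let $\mathbf X'\in S$. If $\mathbf X'\ge\mathbf X^*$, every upper ELR of $\mathbf X'$ dominates $\mathbf X^*$. If $\mathbf X'\le\mathbf X^*$, every lower ELR of $\mathbf X'$ is dominated by $\mathbf X^*$.*

**Proof.** Only the refined coordinate $i$ changes. Put $s=x_i^*$, and choose $\mathbf c\in C$ so that $s$ minimizes $\varphi=\varphi_{\mathbf c,\mathbf X^*}$.

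Let $\mathbf X'\ge\mathbf X^*$ and $g=\varphi_{\mathbf c^+,\mathbf X'}$. In passing from $\varphi$ to $g$ in Eqn. (2), each multiplier of $t^{-p}$ can only rise, and each multiplier of $t^q$ can only fall. So $g-\varphi$ is nonincreasing, and for $t<s$ in $S_i$,

$$g(t)-g(s)\ \ge\ \varphi(t)-\varphi(s).\tag{3}$$

The right side is nonnegative, so the largest minimizer of $g$ is at least $s$.

For $\mathbf X'\le\mathbf X^*$ and $g=\varphi_{\mathbf c^-,\mathbf X'}$, the multipliers move the other way. Then (3) holds for $t>s$, so the smallest minimizer of $g$ is at most $s$. ∎

Inequality (3) also shows when the tie rule matters. A minimizer of $g$ on the wrong side of $s$ must minimize $\varphi$ as well. If $s$ is the only minimizer of $\varphi$, any tie rule therefore works.

The proof of the dominance property is now complete. The next theorem shows that its hypothesis cannot be weakened.

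**Theorem 2 (Necessity of Stability)** *Let $\mathbf X^*\in S$. Suppose that the conclusion of Theorem 1 holds for $\mathbf X'=\mathbf X^*$ and every $i$, under some tie rule. Then $\mathbf X^*$ is stable.*

**Proof.** Fix $i$ and put $s=x_i^*$. For $0\le\theta\le1$, let $\varphi_\theta$ be the function (2) at $\mathbf X^*$ with coefficients $(1-\theta)\mathbf c^-+\theta\mathbf c^+\in C$. Each $\varphi_\theta$ is convex in $t>0$. Define

$$P=\{\theta:\varphi_\theta(t)\ge\varphi_\theta(s)\text{ for all }t\in S_i,\ t>s\},$$

and define $Q$ in the same way with $t<s$.

Both sets are closed, by continuity in $\theta$. They cover $[0,1]$, because a convex function cannot fall below its value at $s$ on both sides of $s$.

By hypothesis, $\varphi_0$ has a minimizer $r\le s$ on $S_i$. For $t>s$ in $S_i$, convexity gives $\varphi_0(s)\le\max\{\varphi_0(r),\varphi_0(t)\}=\varphi_0(t)$. Thus $0\in P$, and likewise $1\in Q$.

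Since $[0,1]$ is connected, some $\theta$ lies in both sets. For this $\theta$, the point $s$ minimizes $\varphi_\theta$ on $S_i$. ∎

Theorem 1 also tells us what the bound computation of [4], restated in Table 1, certifies.

| Step | Action |
|---|---|
| 1 | Set $\mathbf X^-=(l_1,\dots,l_n)$ and $\mathbf X^+=(u_1,\dots,u_n)$. |
| 2 | For each $i$, apply the lower ELR to $\mathbf X^-$ if it raises $x_i^-$. |
| 3 | For each $i$, apply the upper ELR to $\mathbf X^+$ if it lowers $x_i^+$. |
| 4 | Optionally shrink $C$ to a sub-box containing $\mathbf c(\mathbf X)$ for all solutions $\mathbf X$ between the bounds. |
| 5 | Return to Step 2 if anything changed. |

**Table 1.** The bound computation of Cong and He.

**Corollary 1** *At any stage of Table 1, and for any $\mathbf c$ in the current box, all minimizers of $f_{\mathbf c}$ on $S$ lie between the bounds. If the bounds meet at $\hat{\mathbf X}$, then $\hat{\mathbf X}$ is the unique minimizer of $f_{\mathbf c(\hat{\mathbf X})}$ on $S$.*

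**Proof.** The boxes are nested, so a minimizer of $f_{\mathbf c}$ is stable for every box used so far. The proof of Theorem 1 needs only that $\mathbf c$ lie in the box, so it applies at every step. If the bounds meet, then $\hat{\mathbf X}$ lies between all earlier bounds, and $\mathbf c(\hat{\mathbf X})$ is in the current box. The function $f_{\mathbf c(\hat{\mathbf X})}$ has a minimizer by compactness, and that minimizer must be $\hat{\mathbf X}$. ∎

## 3. DOMINANCE FOR GLOBAL MINIMIZERS

### 3.1. Problem formulation

A global minimizer of $f$ need not be stable. Take $n=2$ and $m=1$, and write $\mathbf X=(x,y)$. Let $a_{11}=a(x)$ and $a_{12}=b_{11}=b_{12}=1$, with all other coefficients zero. Then

$$f(x,y)=a(x)\,\frac yx+\frac xy .$$

In both examples below, $C$ consists of the exact coefficient ranges and no ties occur.

**Example 1 (Lower bound)** Let $a(x)=4+5x$ and $S=[1,4]^2$. The arithmetic-geometric mean inequality gives

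$$f=\Big(\frac{4y}{x}+\frac xy\Big)+5y\ \ge\ 4+5,$$

with equality only at $\mathbf X^*=(2,1)$. Since $a^{min}=9$, the lower ELR of $(1,1)$ with respect to $x$ minimizes $9/t+t$. The result $(3,1)$ is not dominated by $\mathbf X^*$. The same failure occurs on $S=\{1,2,3,4\}^2$.

**Example 2 (Upper bound)** Let $a(x)=36-5x$ and $S=[4,7]\times[\tfrac12,1]$. Now

$$f=\Big(\frac{36y}{x}+\frac xy\Big)-5y\ \ge\ 12-5,$$

with equality only at $\mathbf X^*=(6,1)$. Since $a^{max}=16$, the upper ELR of $(7,1)$ with respect to $x$ minimizes $16/t+t$. The result $(4,1)$ does not dominate $\mathbf X^*$.

Thus both halves of [4, Theorem 2] fail for global minimizers. To bound these solutions, we must account for the error made by freezing the coefficients.

**Definition 4 (Slack)** *A number $\delta\ge0$ is a slack for $x_i$ if $f(\mathbf Y)\le f_{\mathbf c(\mathbf X)}(\mathbf Y)+\delta$ whenever $\mathbf X,\mathbf Y\in S$ agree outside coordinate $i$.*

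Every general CH-posynomial has a slack, since a term-by-term comparison shows that

$$\delta=\sum_{p,q=0}^m\ \sum_{k\ne j}\big(a_{pk}^{max}b_{qj}^{max}-a_{pk}^{min}b_{qj}^{min}\big)\frac{u_j^q}{l_k^p}$$

is one. If no coefficient depends on $x_i$, then $\delta=0$ is a slack for $x_i$.

### 3.2. Property and algorithm

**Definition 5 (ELR with Slack)** *Let $g$ be the function minimized in Definition 2. The upper (lower) $\delta$-ELR selects the largest (smallest) $t\in S_i$ with $g(t)\le\min_{S_i}g+\delta$.*

For $\delta=0$, this is the ordinary ELR.

**Theorem 3 (Dominance for Global Minimizers)** *Let $\mathbf X^*$ be a global minimizer of a general CH-posynomial $f$, and let $\delta$ be a slack for $x_i$. With respect to $x_i$, the upper $\delta$-ELR of any solution $\mathbf X'\ge\mathbf X^*$ dominates $\mathbf X^*$, and the lower $\delta$-ELR of any solution $\mathbf X'\le\mathbf X^*$ is dominated by $\mathbf X^*$.*

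**Proof.** Put $s=x_i^*$, $\mathbf c=\mathbf c(\mathbf X^*)$ and $\varphi=\varphi_{\mathbf c,\mathbf X^*}$. Let $t$ minimize $g$ on $S_i$, and let $\mathbf Y$ be $\mathbf X^*$ with $s$ replaced by $t$. Then

$$f_{\mathbf c}(\mathbf X^*)=f(\mathbf X^*)\le f(\mathbf Y)\le f_{\mathbf c}(\mathbf Y)+\delta,$$

so $\varphi(t)-\varphi(s)\ge-\delta$.

Consider the upper operation. If $t\ge s$, the selected value is at least $t$, hence at least $s$. If $t<s$, we use inequality (3), whose derivation needed only $\mathbf c\in C$ and $\mathbf X'\ge\mathbf X^*$. It gives $g(s)\le g(t)+\delta$, so the selected value is again at least $s$. The lower operation is handled in the same way, with the order of $t$ and $s$ reversed. ∎

Using the $\delta$-ELR in Table 1 keeps every global minimizer between the bounds. Indeed, by induction $\mathbf c(\mathbf X^*)$ stays in the current box, which is all that the proof requires of the box. These bounds may be loose, and they need not meet.

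### 3.3. Worked examples

Table 2 traces the unmodified algorithm on Example 1 over $[1,4]^2$, refining $x$ before $y$.

| Round | Range used for $a$ | $\mathbf X^-$ | $\mathbf X^+$ |
|---|---|---|---|
| start | | $(1,1)$ | $(4,4)$ |
| 1 | $[9,24]$ | $(3,1)$ | $(4,4/3)$ |
| 2 | $[19,24]$ | $(4,1)$ | $(4,1)$ |

**Table 2.** Bounds computed without slack on Example 1.

The bounds meet at $(4,1)$. As Corollary 1 predicts, this point minimizes the frozen objective $24y/x+x/y$. Its true cost is $10$, while the optimum is $9$. Even coinciding bounds therefore do not certify global optimality.

The slack in Theorem 3 cannot be reduced in general. Given $0\le\delta'<\delta$, choose $\eta\in(\delta',\delta)$ and let $S=\{1,1+\eta\}\times\{1\}$. Take $a_{02}=b_{02}=b_{11}=1$ and $a_{01}=e(x)$, where $e(1)=\delta$ and $e(1+\eta)=0$, with all other coefficients zero. Then $f=x+e(x)$ has slack $\delta$, and its unique minimizer has $x=1+\eta$. Here $g(t)=t+\text{constant}$, so the upper $\delta'$-ELR of that minimizer selects $x=1$ and violates dominance.

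## 4. CONCLUSIONS

The general dominance property follows from one observation: the function minimized by an ELR differs by a monotone function from one that the target solution minimizes. With the stated tie rule, this proves the property for stable solutions, and it holds for no others. The printed statement is false for global minimizers, but the same observation proves it for them when the operation is given a slack. Our counterexamples concern the optimality guarantee only and do not bear on the delay reductions measured in [4].
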